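\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cube-Root Acceleration of Entropic Fictitious Play\\ for Finite-sum Problems}
\author{Claude}
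\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic fictitious play (EFP) solves an entropy-regularized finite-sum problem over
probability measures by computing one Gibbs expectation per iteration. We determine, up to
logarithmic factors, how many such expectations a deterministic method needs. Let $\kappa$ be
the ratio of the smoothness of the loss to the strength of the regularization, and let $r$
bound the relative entropy of the solution with respect to the Gaussian reference measure. We
give a variant of EFP that reduces the normalized duality gap to $\epsilon$ with
$\tilde O(\min\{(\kappa r)^{1/3},\kappa^{1/2}\}+\kappa^{1/3}\log(1/\epsilon))$ Gibbs
expectations, for any number of summands. The discrete-time bound of \citet{nitanda2023} is
exponential in $\kappa$ and proportional to $1/\epsilon$, and Nesterov's acceleration gives
$\tilde O(\kappa^{1/2}\log(1/\epsilon))$. We also prove that every deterministic method needs
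$\Omega(\min\{(\kappa r)^{1/3},\kappa^{1/2}\})$ Gibbs expectations. Thus the square-root rate
can be improved polynomially precisely when $r$ is polynomially smaller than $\sqrt\kappa$.
\end{abstract}

\section{Introduction}

This paper concerns the following problem over probability measures on $\bR^d$:
\begin{equation}\label{eq:primal}
\min_{\mu\in\cP_2}\Big\{\cL(\mu)=\frac1n\sum_{i=1}^n\ell_i(\bE_\mu[h_i])
+\lambda'\bE_\mu[\|\theta\|^2]+\lambda\,\mathrm{Ent}(\mu)\Big\}.
\end{equation}
The losses $\ell_i$ are convex and $L$-smooth, and the features $h_i$ are bounded by $B$. When
$h_i(\theta)$ is the output of a neuron on the $i$-th example, \eqref{eq:primal} is the training
problem of a two-layer network in the mean-field regime \citep{mei2018,nitanda2022}. The
regularization is usually weak, so the main issue is the dependence on the condition number
$\kappa=\max\{1,LB^2/\lambda\}$.

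Linearizing the loss at $\mu$ and minimizing gives the \emph{proximal Gibbs distribution}
$\hat\mu$, and $\lambda\KL(\mu\|\hat\mu)$ is the duality gap at $\mu$ \citep{nitanda2022}.
Entropic fictitious play \citep{chen2023} repeats the update
$\mu\leftarrow(1-\alpha)\mu+\alpha\hat\mu$. \citet{nitanda2023} observed that an iteration only
needs the vector $(\bE_{\hat\mu}[h_i])_{i=1}^n$. We refer to the computation of such a vector
as a \emph{Gibbs call}. For exact Gibbs calls and $B=L=1$, their main discrete-time theorem
bounds $\KL(\mu\|\hat\mu)$ by a geometrically decaying term plus a bias of order
$\alpha e^{4/\lambda}/\lambda$.

Better bounds follow from general convex optimization. EFP is a conditional gradient method
with a strongly convex regularizer. Such methods converge linearly
\citep{ghadimi2019,zhao2021}, and \citet{lavigne2026} recently proved linear convergence for a
class of mean-field schemes that includes EFP. Moreover, a Gibbs call is a gradient evaluation
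for the smooth part of the dual problem. Accelerated methods \citep{nesterov2013,lan2018}
therefore need $O(\sqrt\kappa\log(\kappa/\epsilon))$ calls; \citet{sutter2019} take this dual
approach to entropy maximization. To our knowledge, this is the best previous bound that is
independent of $n$.

There are reasons to hope for more. The Hessian of the log-partition function is a covariance
matrix, so its trace is bounded. For quadratic objectives, a trace bound gives the rate
$\kappa^{1/3}$ \citep{liu2023}. The bound of that paper for non-quadratic objectives, however,
contains a term that is already of order $\kappa^{3/7}$ at distance $\sqrt\kappa$ from the
solution. Ball acceleration \citep{carmon2020} exploits the stability of the Hessian, but it
counts linear system solves. The closest work is that of \citet{karmarkar2026}, who solve matrix
games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of
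\citet{kornowski2025}. Their oracle reveals the payoff of every pure strategy, their method
stores a model of the payoff matrix, and their bound depends logarithmically on the number of
strategies. In \eqref{eq:primal} the strategies $\theta$ form a continuum, and a Gibbs call
reveals only one average over them.

\subsection{Our Contributions}

Let $r\ge1$ be an upper bound on $\KL(\mu_*\|\nu)$, where $\mu_*$ solves \eqref{eq:primal} and
$\nu\propto\exp(-\lambda'\|\theta\|^2/\lambda)$. Table~\ref{tab:rates} compares our results
with the earlier bounds.

\begin{itemize}
\item We give a deterministic variant of EFP that reaches $\KL(\mu\|\hat\mu)\le\epsilon$ with
\[
O\Big(\Big[\min\{(\kappa r)^{1/3},\kappa^{1/2}\}+\kappa^{1/3}\log\frac{2\kappa}{\epsilon}\Big]
\log^3(2\kappa)\Big)
\]
Gibbs calls (Theorem~\ref{thm:upper}). The constant is absolute. In the teacher-student
setting with $\lambda'\asymp\lambda$, this is $\tilde O((d/\lambda)^{1/3})$ for polynomially
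small $\epsilon$ (Proposition~\ref{prop:entropy}).

\item We prove that every deterministic method needs
$\Omega(\min\{(\kappa r)^{1/3},\kappa^{1/2}\})$ calls, even for the squared loss and constant
accuracy (Theorem~\ref{thm:lower}). The two bounds match up to a factor $O(\log^4\kappa)$
whenever $\kappa^{-O(1)}\le\epsilon<1$. In particular, the trace bound alone does not give the
cube-root rate.

\item We show how to track the Gibbs covariance from mean values alone. The covariance model
minimizes a Dirichlet energy on the cone of positive definite matrices, and nonpositive
curvature bounds the number of its mistakes independently of $n$
(Lemma~\ref{lem:corrections}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Method & Gibbs calls, up to powers of $\log\kappa$\\
\midrule
EFP, as analyzed by \citet{nitanda2023} ($B=L=1$) & $\kappa e^{4\kappa}\epsilon^{-1}\log(1/\epsilon)$\\
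Conditional gradient, strongly convex regularizer & $\kappa\log(1/\epsilon)$\\
Accelerated dual gradient & $\kappa^{1/2}\log(1/\epsilon)$\\
Theorem~\ref{thm:upper} & $\min\{(\kappa r)^{1/3},\kappa^{1/2}\}+\kappa^{1/3}\log(1/\epsilon)$\\
Lower bound, Theorem~\ref{thm:lower} & $\min\{(\kappa r)^{1/3},\kappa^{1/2}\}$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\KL(\mu\|\hat\mu)\le\epsilon$.}\label{tab:rates}
\end{table}

Several ingredients come from earlier work. Our dyadic lags adapt the prox multi-point method
of \citet{karmarkar2026}. We also follow their design of a bisection around an inner solver that
either makes progress or improves a model. Searching for a step that is either long or moves
the iterate appreciably goes back to \citet{monteiro2013}. The use of online learning for Hessian
models is due to \citet{jiang2023}, whose bounds depend on the dimension.

Like the theorem of \citet{nitanda2023}, our results assume exact Gibbs calls. We count these
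calls only. The remaining computations are finite-dimensional and do not involve the features.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius or
Hilbert--Schmidt norm. For positive definite matrices, $\|x\|_S^2=\ip{x}{Sx}$, and
$S\approx_aS'$ means $e^{-a}S\preceq S'\preceq e^aS$. The Bregman divergence of $f$ is
$D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. The negative entropy is $\mathrm{Ent}$, and $\cP_2$
is the set of probability densities with finite entropy and second moment. The symbol
$O(\cdot)$ hides absolute constants, $\tilde O(\cdot)$ also hides logarithms, and
$\Lambda=\log(2\kappa)$.

\section{Preliminaries}

\subsection{Problem Setup}

Fix $\lambda,\lambda'>0$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Each $h_i$ is measurable and $|h_i|\le B$. Each $\ell_i:\bR\to\bR$ is convex and
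differentiable, $\ell_i'$ is $L$-Lipschitz, and $|\ell_i'(0)|\le LB$.
\end{assumption}

The hypotheses of the discrete-time theorem of \citet{nitanda2023} imply this with $B=L=1$,
once $\ell_i$ is extended affinely outside $[-1,1]$. We normalize the problem by setting
\[
\phi(\theta)=\frac{(h_i(\theta))_{i=1}^n}{B\sqrt n},\qquad
\psi(z)=\frac1{\lambda n}\sum_{i=1}^n\ell_i(B\sqrt n\,z_i),\qquad
z_\mu=\bE_\mu[\phi],\qquad u_\mu=-\nabla\psi(z_\mu).
\]
Up to an additive constant, $\cL/\lambda$ equals $P(\mu)=\psi(z_\mu)+\KL(\mu\|\nu)$. The upper
bound uses only the convexity of $\psi$ and the following properties, with $\kappa\ge1$:
\begin{equation}\label{eq:normal}
\|\phi\|\le1,\qquad \nabla\psi\text{ is $\kappa$-Lipschitz},\qquad
\|\nabla\psi(z)\|\le2\kappa\ \text{ for }\|z\|\le1 .
\end{equation}

\begin{definition}[Gibbs call]
For $w\in\bR^n$, let $A(w)=\log\bE_\nu[e^{\ip{w}{\phi}}]$ and
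$\rd\pi_w=e^{\ip{w}{\phi}-A(w)}\rd\nu$. A Gibbs call at $w$ returns
$m(w)=\bE_{\pi_w}[\phi]=\nabla A(w)$. The proximal Gibbs distribution of $\mu$ is
$\hat\mu=\pi_{u_\mu}$.
\end{definition}

The matrix $\nabla^2A(w)=\mathrm{Cov}_{\pi_w}(\phi)$ has trace at most one. Hence $m$ is
$1$-Lipschitz, and
\begin{equation}\label{eq:basic}
\begin{gathered}
\|m(w)-m(w')\|^2\le\ip{w-w'}{m(w)-m(w')}=\KL(\pi_w\|\pi_{w'})+\KL(\pi_{w'}\|\pi_w),\\
\KL(\pi_w\|\pi_{w'})=D_A(w',w)\le\tfrac12\|w-w'\|^2,\qquad
\|z_\mu-z_{\mu'}\|^2\le2\KL(\mu\|\mu').
\end{gathered}
\end{equation}
The last bound is Pinsker's inequality. Note that $\KL(\pi_w\|\pi_{w'})$ is convex in $w'$.

The dual objective of \eqref{eq:primal} is
\[
\cD(g)=-\frac1n\sum_{i=1}^n\ell_i^*(g_i)
-\lambda\log\int\exp\Big(-\frac1\lambda\Big(\frac1n\sum_{i=1}^ng_ih_i(\theta)
+\lambda'\|\theta\|^2\Big)\Big)\rd\theta ,
\]
where the star denotes the convex conjugate. In the variable $w=-Bg/(\lambda\sqrt n)$, the
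function $-\cD/\lambda$ equals $\Phi(w)=A(w)+\psi^*(-w)$ up to a constant.

\begin{theorem}[\citealp{nitanda2022}]\label{thm:duality}
For all $\mu\in\cP_2$ and $g\in\bR^n$ we have $\cD(g)\le\cL(\mu)$. For
$g_\mu=(\ell_i'(\bE_\mu[h_i]))_{i=1}^n$ we have
$\cL(\mu)-\cD(g_\mu)=\lambda\KL(\mu\|\hat\mu)$.
\end{theorem}

Since $\psi^*$ is $1/\kappa$-strongly convex, $\Phi$ has a unique minimizer $u_*$, and
$u_*=-\nabla\psi(m(u_*))$. Put $\mu_*=\pi_{u_*}$ and $z_*=m(u_*)$. We measure progress by the
convex functions
\[
G(\mu)=P(\mu)-P(\mu_*),\qquad K(w)=\KL(\mu_*\|\pi_w).
\]

\begin{lemma}\label{lem:gap}
We have $G(\mu)=D_\psi(z_\mu,z_*)+\KL(\mu\|\mu_*)$, so $\mu_*$ solves \eqref{eq:primal}.
Moreover,
\[
\|u_\mu-u_*\|^2\le2\kappa^2G(\mu),\qquad \KL(\hat\mu\|\mu_*)\le\kappa^2G(\mu),\qquad
\KL(\mu\|\hat\mu)\le(1+\kappa)^2G(\mu).
\]
\end{lemma}
\begin{proof}
The identity follows from
$\KL(\mu\|\nu)-\KL(\mu_*\|\nu)=\KL(\mu\|\mu_*)+\ip{u_*}{z_\mu-z_*}$. By \eqref{eq:basic}, it
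gives $\|z_\mu-z_*\|^2\le2G(\mu)$, and hence the first two bounds. Finally,
\[
\KL(\mu\|\hat\mu)=\KL(\mu\|\mu_*)+\ip{u_*-u_\mu}{z_\mu-z_*}+D_A(u_\mu,u_*)
\le(1+2\kappa+\kappa^2)G(\mu).\qedhere
\]
\end{proof}

\subsection{Example Application}

We always have $\KL(\mu_*\|\nu)\le2\|u_*\|\le4\kappa$. The entropy can be much smaller for a
mean-field network. Write $F_0(\mu)=\frac1n\sum_i\ell_i(\bE_\mu[h_i])$.

\begin{proposition}\label{prop:entropy}
Suppose each $h_i$ is $R$-Lipschitz and $\xi$ minimizes $F_0$ over all probability measures.
Then
\[
\KL(\mu_*\|\nu)\le1+\frac{\lambda'}{\lambda}\bE_\xi[\|\theta\|^2]
+\frac d2\log\Big(1+\frac{2L^2B^2R^2d}{\lambda\lambda'}\Big).
\]
\end{proposition}
\begin{proof}
We may assume that $\xi$ has a finite second moment. Here $\nu=\cN(0,b^2I)$ with
$b^2=\lambda/(2\lambda')$. Let $\xi_a=\xi*\cN(0,a^2I)$, where
$a^{-2}=b^{-2}+4L^2B^2R^2d/\lambda^2$. As $|\ell_i'|\le2LB$ on $[-B,B]$,
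\[
F_0(\xi_a)\le F_0(\xi)+2LBRa\sqrt d\le F_0(\mu_*)+\lambda .
\]
Thus $P(\mu_*)\le P(\xi_a)$ gives $\KL(\mu_*\|\nu)\le1+\KL(\xi_a\|\nu)$. By convexity of $\KL$
and $a\le b$, the last term is at most
$\bE_\xi[\|\theta\|^2]/(2b^2)+\frac d2\log(b^2/a^2)$.
\end{proof}

For the squared loss with labels produced by a teacher network of the same architecture, $\xi$
is the distribution of the teacher's neurons. Suppose that $\lambda'\asymp\lambda$, that
$B,L,R$ are constants, and that $\bE_\xi[\|\theta\|^2]=O(d)$. Then we may take
$r=O(d\log(2+d/\lambda))$.

\section{Lagged Entropic Fictitious Play}

\subsection{The Ideal Update}

Fix an integer $J\ge1$ and weights $p_j=2^{-j}/\sum_{i=0}^{J-1}2^{-i}$ for $0\le j<J$. They
satisfy $2^{-j-1}\le p_j\le2^{-j}$. The update is
\begin{equation}\label{eq:update}
\bar w_t=\sum_{j=0}^{J-1}p_jw_{t-2^j},\qquad
w_t=(1-\alpha_t)\bar w_t+\alpha_tv_t,\qquad
\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_t\pi_{w_t}.
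\end{equation}
Write $z_t=z_{\mu_t}$ and $u_t=u_{\mu_t}$. The last equation is the mixing rule of EFP, and the
algorithm uses $\mu_t$ only through $z_t$. Ordinary EFP takes $w_t=u_{t-1}$. Our ideal update
instead takes $v_t=u_t$.

This is an implicit equation. At step $t$, define
\[
W_\alpha(v)=(1-\alpha)\bar w_t+\alpha v,\qquad
U_\alpha(v)=-\nabla\psi\big((1-\alpha)z_{t-1}+\alpha\,m(W_\alpha(v))\big).
\]
Then $u_t=U_{\alpha_t}(v_t)$, so the ideal $v_t$ is a fixed point of $U_{\alpha_t}$. An
approximate one is enough. We call $(\alpha,v)$ \emph{admissible} if $0\le\alpha\le1/2$ and
\begin{equation}\label{eq:admissible}
\|v-U_\alpha(v)\|\le\frac{1}{2\sqrt\kappa}\|U_\alpha(v)-u_{t-1}\| .
\end{equation}
The pair $(0,u_{t-1})$ is always admissible.

\begin{algorithm}[ht]
\caption{One epoch of lagged EFP}\label{alg:epoch}
\begin{algorithmic}
\STATE {\bfseries Input:} $\mu_0,w_0,\Delta$ with $\|w_0\|\le4\kappa$ and
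$G(\mu_0)+K(w_0)\le\Delta$
\STATE Set $w_t=w_0$ for $t<0$
\FOR{$t=1,2,\dots$, stopping as soon as $\alpha_1+\dots+\alpha_t\ge8J$}
\STATE Find an admissible pair $(\alpha_t,v_t)$ as in Section~\ref{sec:implementation}, and
apply \eqref{eq:update}
\ENDFOR
\STATE Return $\mu^+=\sum_t\alpha_t\mu_t/\sum_t\alpha_t$ and
$w^+=\sum_t\alpha_tw_t/\sum_t\alpha_t$
\end{algorithmic}
\end{algorithm}

By \eqref{eq:normal}, an admissible $v$ satisfies $\|v\|\le2\kappa+2\sqrt\kappa\le4\kappa$. Thus
$w_t$, $\bar w_t$ and $w^+$ all have norm at most $4\kappa$.

\subsection{Efficient Update via a Learned Covariance}\label{sec:implementation}

The map $U_\alpha$ is $\kappa\alpha^2$-Lipschitz, so direct iteration finds admissible steps of
size $\kappa^{-1/2}/2$. Let $N=\lceil\log_2(64\kappa^3)\rceil$. \emph{If $\Delta>\sqrt\kappa$},
we take $J=1$ and $\alpha_t=1/(2\sqrt\kappa)$, and obtain $v_t$ by applying $U_{\alpha_t}$ to
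$u_{t-1}$ a total of $N$ times.

\emph{If $\Delta\le\sqrt\kappa$}, we aim for longer steps. The rest of this subsection treats
this case. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
M=(\kappa\max\{1,\Delta\})^{1/3},\qquad \bar\alpha=\frac1{2M},\qquad
\tau=\frac{M^2}{\kappa},\qquad J=\lceil2\log_2M\rceil+34,\\
\delta=\frac1{25},\qquad\sigma=\frac1{250},\qquad\omega=\frac{\sigma}{12\kappa^3}.
\end{gathered}
\end{equation}
Then $1\le M\le\sqrt\kappa$, $\;1/\kappa\le\tau\le1$, $\;\kappa\bar\alpha^2\le1/\tau$, and
$\max\{1,\Delta\}/\tau=M$. We precondition the implicit equation by a model of
\[
H(w)=\mathrm{Cov}_{\pi_w}(\phi)+\tau I,\qquad\text{which satisfies }\tau I\preceq H(w)\preceq2I .
\]

\paragraph{Covariance model.}
Let $\rho(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_F$ be the affine-invariant distance. Note that
$\rho(S,S')\le a$ implies $S\approx_aS'$. With the convention $S_k=\tau I$ for $k\le0$, define
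\[
\cE_t(S_1,\dots,S_t)=\sum_{k=1}^t\sum_{j=0}^{J-1}p_j\,\rho(S_k,S_{k-2^j})^2 .
\]
When step $t$ begins, we create the set $\cC_t=\{S':\tau I\preceq S'\preceq2I\}$. At any moment
of this step, the \emph{model} $S$ is the last component of a minimizer of $\cE_t$ over
$\cC_1\times\dots\times\cC_t$. This is a geodesically convex problem and needs no Gibbs calls.

To \emph{probe} a vector $x\ne0$, rescale it so that $\|x\|=\delta$, and compute
$y=m(\bar w_t+x)-m(\bar w_t)+\tau x$. If
\begin{equation}\label{eq:mistake}
\Big|\log\frac{\ip{x}{Sx}}{\ip{x}{y}}\Big|>3\delta ,
\end{equation}
we make a \emph{correction}: we intersect $\cC_t$ with
\begin{equation}\label{eq:cut}
\big\{S'\succ0:\ \ip{x}{S'x}\le e^{2\delta}\ip{x}{y},\ \
\ip{y}{S'^{-1}y}\le e^{2\delta}\ip{x}{y}\big\}
\end{equation}
and recompute the model.

\paragraph{Trial of a step size.}
For $0<\alpha\le\bar\alpha$, let $V=\{v:\alpha\|v-u_{t-1}\|\le\delta\}$ and
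\begin{equation}\label{eq:split}
f(v)=\frac{A(W_\alpha(v))}{\alpha^2}+\frac\tau2\|v\|^2,\qquad
\Psi(v)=\frac{\psi^*(-v)+(1-\alpha)\ip{v}{z_{t-1}}}{\alpha^2}-\frac\tau2\|v\|^2 .
\end{equation}
One Gibbs call evaluates $\nabla f$, and $\nabla^2f(v)=H(W_\alpha(v))$. The function $\Psi$ is
known and finite at $u_{t-1}$, and it is convex because $\kappa\alpha^2\le1/\tau$.
Algorithm~\ref{alg:trial} iterates the proximal gradient map
\[
\cT(v)=\operatorname*{arg\,min}_{v'\in V}
\Big\{\ip{\nabla f(v)}{v'}+\Psi(v')+\tfrac12\|v'-v\|_S^2\Big\}.
\]

\begin{algorithm}[ht]
\caption{Trial of $\alpha$ at step $t$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE With the current model $S$, compute $v^0=u_{t-1}$ and $v^{i+1}=\cT(v^i)$ for $0\le i<N$
\STATE If $(\alpha,v^N)$ is admissible, {\bfseries accept} $\alpha$ with this pair and stop
\STATE Set $s^i=v^{i+1}-v^i$ and $e^i=S^{-1}(\nabla f(v^{i+1})-\nabla f(v^i))-s^i$
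\STATE Take the first $i<N$ with $\|e^i\|_S>\frac12\|s^i\|_S$; if there is none,
{\bfseries reject} $\alpha$ and stop
\STATE Probe each nonzero vector among $x_\pm=s^i/\|s^i\|_S\pm e^i/\|e^i\|_S$; as soon as a
correction occurs, go to line 1
\STATE {\bfseries Reject} $\alpha$
\end{algorithmic}
\end{algorithm}

\paragraph{Step-size search.}
We first try $\bar\alpha$. If it is accepted, we use its pair and call the step \emph{full}.
Otherwise we bisect $[0,\bar\alpha]$, regarding $0$ as accepted with the pair $(0,u_{t-1})$. We
keep an accepted left endpoint and a rejected right endpoint. Once they are within $\omega$ of
each other, we use the pair at the left endpoint and call the step \emph{short}. This does not
require acceptance to be monotone in $\alpha$.

\section{Convergence in Discrete Time}

We first show that an epoch contracts the error, whichever admissible pairs it uses. The same
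inequality bounds the movement of the Gibbs measures at every dyadic time scale. That movement
then pays for the short steps and the corrections.

\subsection{Primal Convergence}

Write $G_t=G(\mu_t)$ and $K_t=K(w_t)$, and define the movement at step $t$ by
\[
X_t=I_t+\frac{\|u_t-u_{t-1}\|^2}{4\kappa},\qquad
I_t=\sum_{j=0}^{J-1}p_j\KL(\pi_{w_t}\|\pi_{w_{t-2^j}}).
\]

\begin{lemma}\label{lem:descent}
After any number $T$ of admissible steps of Algorithm~\ref{alg:epoch},
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\Big[\frac{\alpha_t}2(G_t+K_t)+X_t\Big]\le J\Delta .
\end{equation}
If the epoch stops, then $G(\mu^+)+K(w^+)\le\Delta/4$.
\end{lemma}
\begin{proof}
Let $\eta=\alpha_t/(1-\alpha_t)\in[\alpha_t,1]$ and $m_t=m(w_t)$. By \eqref{eq:update},
$w_t-\bar w_t=\eta(v_t-w_t)$ and $z_t-z_{t-1}=\eta(m_t-z_t)$. For every $w'$,
\[
K(w')-K_t-\KL(\pi_{w_t}\|\pi_{w'})=\ip{w_t-w'}{z_*-m_t}.
\]
Averaging over the lags and using \eqref{eq:basic} gives
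\begin{align}
\sum_jp_jK_{t-2^j}-K_t-I_t&=\eta\ip{w_t-v_t}{m_t-z_*}\notag\\
&=\eta K_t+\eta\KL(\pi_{w_t}\|\mu_*)+\eta\ip{u_*-v_t}{m_t-z_*}.\label{eq:d1}
\end{align}
The three-point identity for $\psi$, together with
$\ip{u_*-u_t}{z_t-z_*}\ge D_\psi(z_t,z_*)$, gives
\begin{align}
D_\psi(z_{t-1},z_*)-D_\psi(z_t,z_*)-D_\psi(z_{t-1},z_t)&=\eta\ip{u_*-u_t}{z_t-m_t}\notag\\
&\ge\eta D_\psi(z_t,z_*)-\eta\ip{u_*-u_t}{m_t-z_*}.\label{eq:d2}
\end{align}
By convexity,
\begin{equation}\label{eq:d3}
\KL(\mu_{t-1}\|\mu_*)+\eta\KL(\pi_{w_t}\|\mu_*)\ge(1+\eta)\KL(\mu_t\|\mu_*).
\end{equation}
Adding \eqref{eq:d1}--\eqref{eq:d3} and applying Lemma~\ref{lem:gap}, we obtain
\[
G_{t-1}+\sum_jp_jK_{t-2^j}\ge(1+\eta)(G_t+K_t)+I_t+D_\psi(z_{t-1},z_t)
+\eta\ip{u_t-v_t}{m_t-z_*}.
\]
Smoothness gives $D_\psi(z_{t-1},z_t)\ge\|u_t-u_{t-1}\|^2/(2\kappa)$. By \eqref{eq:basic} and
\eqref{eq:admissible},
\[
|\ip{u_t-v_t}{m_t-z_*}|\le\|u_t-v_t\|\sqrt{2K_t}\le\|u_t-v_t\|^2+\frac{K_t}2
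\le\frac{\|u_t-u_{t-1}\|^2}{4\kappa}+\frac{K_t}2 .
\]
Therefore $G_{t-1}+\sum_jp_jK_{t-2^j}\ge(1+\alpha_t/2)(G_t+K_t)+X_t$. Now sum over $t$, using
$\sum_{t=1}^T(K_{t-2^j}-K_t)\le2^jK_0$ and $2^jp_j\le1$. This proves \eqref{eq:budget}. By
Jensen's inequality, $G(\mu^+)+K(w^+)\le2J\Delta/(8J)$.
\end{proof}

\subsection{Cost of an Epoch}

The next two lemmas concern the case $\Delta\le\sqrt\kappa$. They are proved in
Appendices~\ref{app:model} and~\ref{app:search}.

\begin{lemma}\label{lem:corrections}
The model is always well defined. If $t\le2^{J-1}$, then step $t$ terminates, and the total
number of corrections in steps $1,\dots,t$ is at most
\[
\frac{24J}{\delta^2\tau}\Big(J+12\sum_{k=1}^tX_k\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:short}
If step $t$ is short, then $X_t>\sigma^2\tau$.
\end{lemma}

\begin{proposition}\label{prop:epoch}
Algorithm~\ref{alg:epoch} stops, and $G(\mu^+)+K(w^+)\le\Delta/4$. It makes
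$O((\kappa\max\{1,\Delta\})^{1/3}\Lambda^3)$ Gibbs calls if $\Delta\le\sqrt\kappa$, and
$O(\sqrt\kappa\,\Lambda)$ calls otherwise.
\end{proposition}
\begin{proof}
Suppose $\Delta>\sqrt\kappa$. Then $U_{\alpha_t}$ is a $\frac14$-contraction and
$4^{-N}\le1/(8\sqrt\kappa)$. Every pair is therefore admissible, by Lemma~\ref{lem:fixed}(a) in
Appendix~\ref{app:search} with $\tau=1$. There are $\lceil16\sqrt\kappa\rceil$ steps, each
costing $N+1$ calls.

Suppose $\Delta\le\sqrt\kappa$. As long as the epoch has not stopped, it has made fewer than
$8J/\bar\alpha=16JM$ full steps. By Lemma~\ref{lem:short} and \eqref{eq:budget}, it has made at
most $J\Delta/(\sigma^2\tau)\le62500JM$ short steps. So every step that is begun has index at
most $2^{16}JM$. This is at most $2^{J-1}$, since $2^{J/2}\ge2^{17}M$ and $2^{J/2}\ge J$.
Lemma~\ref{lem:corrections} thus applies to every step, and the epoch stops.

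By the same lemma and \eqref{eq:budget}, there are $O(J^2(1+\Delta)/\tau)=O(J^2M)$ corrections.
Each step has $O(\Lambda)$ trials. Each pass through Algorithm~\ref{alg:trial} costs at most
$N+4$ calls, and it ends either the trial or in a correction. The total is
$O((JM\Lambda+J^2M)N)=O(M\Lambda^3)$.

In both cases, the contraction follows from Lemma~\ref{lem:descent}.
\end{proof}

\subsection{Primal-Dual Convergence}

The initial error can be of order $\kappa$ even when $r$ is small. Algorithm~\ref{alg:full}
therefore increases the weight of the loss gradually. For $1/\kappa\le\beta\le1$, the function
$\beta\psi$ satisfies \eqref{eq:normal} with $\beta\kappa$ in place of $\kappa$.

\begin{algorithm}[ht]
\caption{Annealed lagged EFP}\label{alg:full}
\begin{algorithmic}
\STATE {\bfseries Input:} $r\ge1$, $\epsilon\in(0,1)$
\STATE $r\leftarrow\min\{r,4\kappa\}$, \ $\beta_0\leftarrow2^{-\lfloor\log_2\kappa\rfloor}$, \
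$\mu\leftarrow\pi_{-\beta_0\nabla\psi(0)}$
\FOR{$\beta=\beta_0,2\beta_0,\dots,1$}
\STATE $(\mu,w)\leftarrow$ Algorithm~\ref{alg:epoch} for $(\beta\psi,\beta\kappa)$ with input
$(\mu,0,4r)$
\ENDFOR
\STATE $\Delta\leftarrow r$
\WHILE{$\Delta>\epsilon/(1+\kappa)^2$}
\STATE $(\mu,w)\leftarrow$ Algorithm~\ref{alg:epoch} for $(\psi,\kappa)$ with input
$(\mu,w,\Delta)$; \ $\Delta\leftarrow\Delta/4$
\ENDWHILE
\STATE Return $\mu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, $r\ge\max\{1,\KL(\mu_*\|\nu)\}$, and $\epsilon\in(0,1)$.
The output $\mu$ of Algorithm~\ref{alg:full} satisfies
\[
\frac{\cL(\mu)-\cD(g_\mu)}{\lambda}=\KL(\mu\|\hat\mu)\le\epsilon,\qquad
\KL(\hat\mu\|\mu_*)\le\epsilon .
\]
The number of Gibbs calls is
\[
O\Big(\Big[\min\{(\kappa r)^{1/3},\kappa^{1/2}\}+\kappa^{1/3}\log\frac{2\kappa}{\epsilon}\Big]
\log^3(2\kappa)\Big).
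\]
\end{theorem}
\begin{proof}
Since $\KL(\mu_*\|\nu)\le4\kappa$, we may assume $r\le4\kappa$. Let $\mu^\beta$ minimize
$P_\beta(\mu)=\beta\psi(z_\mu)+\KL(\mu\|\nu)$. For $\beta<1$, adding the inequalities
$P_\beta(\mu^\beta)\le P_\beta(\mu_*)$ and $\beta P(\mu_*)\le\beta P(\mu^\beta)$ shows that
\begin{equation}\label{eq:monotone}
\KL(\mu^\beta\|\nu)\le\KL(\mu_*\|\nu)\le r .
\end{equation}

We claim that each epoch of the first loop starts with
$P_\beta(\mu)-P_\beta(\mu^\beta)\le3r$. Since $\pi_0=\nu$, the claim and \eqref{eq:monotone}
make the input $(\mu,0,4r)$ valid. The initial measure minimizes the functional obtained from
$P_{\beta_0}$ by linearizing $\psi$ at $0$. That functional lies below $P_{\beta_0}$ and within
$\beta_0\kappa/2\le1$ of it, so the claim holds for $\beta_0$. If it holds for $\beta<1$, the
epoch returns a measure $\mu$ with error at most $r$. As $P_{2\beta}=2P_\beta-\KL(\cdot\|\nu)$,
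\[
P_{2\beta}(\mu)\le2P_\beta(\mu)\le2P_\beta(\mu^{2\beta})+2r\le P_{2\beta}(\mu^{2\beta})+3r .
\]
This proves the claim. The second loop therefore starts with $G(\mu)+K(w)\le r$ and preserves
$G(\mu)+K(w)\le\Delta$. At the end $G(\mu)\le\epsilon/(1+\kappa)^2$, and the error bounds follow
from Lemma~\ref{lem:gap} and Theorem~\ref{thm:duality}.

We now count calls by Proposition~\ref{prop:epoch}. Put
$Q=\min\{(\kappa r)^{1/3},\kappa^{1/2}\}$. The epoch with weight $\beta$ costs
$O(\min\{(\beta\kappa r)^{1/3},(\beta\kappa)^{1/2}\}\Lambda^3)=O(\beta^{1/3}Q\Lambda^3)$, so the
first loop costs $O(Q\Lambda^3)$. The second loop has three kinds of epochs.
\begin{itemize}
\item Those with $\Delta>\sqrt\kappa$ occur only if $Q=\sqrt\kappa$. There are $O(\Lambda)$ of
them, each costing $O(Q\Lambda)$.
\item Those with $1\le\Delta\le\min\{r,\sqrt\kappa\}$ have geometrically decreasing cost bounds,
with sum $O(Q\Lambda^3)$.
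\item Those with $\Delta<1$ number $O(\log(2\kappa/\epsilon))$, and each costs
$O(\kappa^{1/3}\Lambda^3)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
At the price of one more factor $O(\Lambda)$, the value of $r$ need not be known. Try
$r=1,2,4,\dots$ with accuracy $\epsilon/(2\kappa^2)$, and abort any run that exceeds the bound
of Theorem~\ref{thm:upper}. For an output $\mu$, put $w=u_\mu$ and $w'=-\nabla\psi(m(w))$.
Return $\pi_w$ if $\ip{w-w'}{m(w)-m(w')}\le\epsilon$. By \eqref{eq:basic}, this test certifies
$\KL(\pi_w\|\hat\pi_w)\le\epsilon$. A valid guess passes the test, because the tested quantity
is at most
$\|w-w'\|^2\le(1+\kappa)^2\|w-u_*\|^2\le2\kappa^2(1+\kappa)^2G(\mu)\le\epsilon$.
\end{remark}

\section{Lower Bound}

Consider deterministic algorithms that know all the data of the problem except the features,
which they access by Gibbs calls at arbitrary points. We let a call return $A(w)$ as well as
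$m(w)$. The proof uses the resisting oracle method of \citet{nemirovski1983}. Since a Gibbs
measure has full support, every feature vector contributes to every answer. We choose the
features so that the contributions of the undiscovered directions cancel exactly.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $B,L,\lambda,\lambda',r>0$ with $\kappa=LB^2/\lambda\ge10^4$ and $r\ge10^4$. Let
$\ell_i(x)=Lx^2/2$. There is an $n$ with the following property. For every deterministic
algorithm that makes at most
\[
\tfrac1{400}\min\{(\kappa r)^{1/3},\kappa^{1/2}\}
\]
calls and outputs $g\in\bR^n$, there are smooth Lipschitz features with $|h_i|\le B$ and
$\KL(\mu_*\|\nu)\le r$ for which $\max\cD-\cD(g)\ge\lambda$. If the algorithm instead outputs a
mixture $\mu$ of the Gibbs measures it has queried, there are such features for which
$\KL(\mu\|\hat\mu)\ge1$.
\end{theorem}
\begin{proof}
An algorithm that outputs such a mixture can compute $g_\mu$. So the second assertion follows
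from the first by Theorem~\ref{thm:duality}. Here $\psi(z)=\kappa\|z\|^2/2$ and
$\Phi(w)=A(w)+\|w\|^2/(2\kappa)$. Set
\[
s=\min\Big\{\frac r{3600},\frac{\sqrt\kappa}{90}\Big\}\ge1,\qquad
T=\Big\lfloor\frac{(\kappa s)^{1/3}}{10}\Big\rfloor,\qquad q=e^{-s/T},\qquad n=6T .
\]
Since $(\kappa s)^{1/3}\ge20s$, we have $s\le(\kappa s)^{1/3}/20\le T$. Hence
$s/(2T)\le1-q\le s/T$, and $T$ is at least the permitted number of calls. We may assume that
exactly $T$ calls are made.

\emph{The features.} Divide $\bR^d$ by the first coordinate into slabs
$\Theta_1,\dots,\Theta_{2T}$ with $\nu(\Theta_i)\propto q^i$. Fix a smooth function
$\chi:(0,1)\to[0,1]$ with compact support that equals one on a set of length at least
$1-e^{-5s}$, and put $c=\int_0^1\chi$. On $\Theta_i$, let $\chi_i$ be $\chi$ composed with the
distribution function of the first coordinate under $\nu(\cdot\mid\Theta_i)$. Elsewhere let
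$\chi_i=0$. Then $\chi_i$ is smooth and Lipschitz, and
\[
\bE_\nu[\chi_i]=c\,\nu(\Theta_i),\qquad\nu(\chi_i=1)\ge(1-e^{-5s})\nu(\Theta_i).
\]
Given orthonormal $e_1,\dots,e_{2T}\in\bR^n$ with $\|e_i\|_\infty\le\sqrt{2/n}$, put
$e_{2T+1}=0$ and
\[
a_i=\tfrac13(e_i-qe_{i+1}),\qquad\phi=\sum_{i=1}^{2T}\chi_ia_i .
\]
As $\|a_i\|_\infty\le1/\sqrt n$, the features $h=B\sqrt n\,\phi$ are bounded by $B$.

\emph{The adversary.} Suppose $w$ is orthogonal to $e_k,\dots,e_{2T}$. Then $\ip{w}{\phi}=0$ on
all slabs $\Theta_i$ with $i\ge k$. These slabs contribute $\sum_{i\ge k}\nu(\Theta_i)$ to
$\bE_\nu[e^{\ip{w}{\phi}}]$. Their contribution to $\bE_\nu[\phi\,e^{\ip{w}{\phi}}]$ telescopes:
\[
c\sum_{i\ge k}\nu(\Theta_i)a_i=\tfrac c3\,\nu(\Theta_k)\,e_k .
\]
Hence $A(w)$ and $m(w)$ are determined by $w$ and $e_1,\dots,e_k$.

After the $k$-th query, we choose $e_k$ orthogonal to the first $k$ queries and to
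$e_1,\dots,e_{k-1}$, and we answer accordingly. After the algorithm outputs $g$, we choose
$e_{T+1},\dots,e_{2T}$ in turn, each orthogonal to the earlier $e_i$, to all queries, and to
$w_{\rm out}=-Bg/(\lambda\sqrt n)$. All answers are then consistent with the final instance.

Each choice is subject to at most $3T=n/2$ homogeneous linear equations. Their solution space
meets $[-1,1]^n$ in a polytope, and any vertex of this polytope has at least $n/2$ coordinates
equal to $\pm1$. Normalizing a vertex gives $\|e_k\|_\infty\le\sqrt{2/n}$, as required.

\emph{The error.} The function $\ip{w_{\rm out}}{\phi}$ vanishes on the last $T$ slabs, so
\[
\Phi(w_{\rm out})\ge\log\frac{q^T}{1+q^T}\ge-s-\log2\ge-2s .
\]
For $w^\sharp=-30T\sum_ie_i$ we have $\ip{w^\sharp}{a_i}\le-10T(1-q)\le-5s$ for all $i$.
Therefore
\[
\Phi(w^\sharp)\le\log(2e^{-5s})+\frac{900T^3}{\kappa}\le-4s+s=-3s .
\]
It follows that $\max\cD-\cD(g)\ge\lambda s\ge\lambda$.

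\emph{The entropy.} Let $\xi=\sum_i\xi_i\,\nu(\cdot\mid\chi_i=1)$, where
$\xi_i=\min\{i,2T+1-i\}/(T(T+1))$ and $\xi_0=0$. Then $\xi_i\le1/T$ and
$|\xi_i-q\xi_{i-1}|\le T^{-2}+(1-q)/T\le2s/T^2$. Since
$z_\xi=\frac13\sum_i(\xi_i-q\xi_{i-1})e_i$ and $\kappa s\le8000T^3$,
\[
\psi(z_\xi)\le\frac{4\kappa s^2}{9T^3}\le3556s .
\]
Also $\nu(\chi_i=1)\ge e^{-2s}/(4T)$, which gives $\KL(\xi\|\nu)\le2s+\log4\le4s$. We conclude
that $\KL(\mu_*\|\nu)\le P(\mu_*)\le P(\xi)\le3600s\le r$.
\end{proof}

\section*{Conclusion}

Up to logarithmic factors, $\min\{(\kappa r)^{1/3},\kappa^{1/2}\}$ Gibbs calls are necessary
and sufficient for a deterministic method to solve \eqref{eq:primal} to inverse polynomial
accuracy, uniformly in $n$. Higher accuracy costs $\tilde O(\kappa^{1/3})$ calls per digit for
every $r$. The method keeps the mixing rule of EFP and changes the choice of the Gibbs
potential. It stores and optimizes over $n\times n$ matrices and has large constants, so we make
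no claim about its running time. We leave open the corresponding bounds for randomized
algorithms and for Gibbs expectations estimated from finitely many particles.

\appendix

\section{Analysis of the Covariance Model}\label{app:model}

We use the following facts about positive definite matrices \citep[Chapter~6]{bhatia2007}. The
distance $\rho$ is the Riemannian distance for the speed $\|S^{-1/2}\dot SS^{-1/2}\|_F$. The
geodesic from $S$ to $S'$ is
\begin{equation}\label{eq:geodesic}
\gamma_a=S^{1/2}(S^{-1/2}S'S^{-1/2})^aS^{1/2},\qquad0\le a\le1 .
\end{equation}
The resulting metric space is complete and globally nonpositively curved. In such a space, any
two geodesics $\gamma,\gamma'$ satisfy
\begin{equation}\label{eq:npc}
\rho(\gamma_a,\gamma'_a)^2\le(1-a)\rho(\gamma_0,\gamma'_0)^2+a\,\rho(\gamma_1,\gamma'_1)^2
-a(1-a)\big(\rho(\gamma_0,\gamma_1)-\rho(\gamma'_0,\gamma'_1)\big)^2 .
\end{equation}
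This is the comparison inequality that \citet{korevaar1993} use to prove convexity of the energy
of maps; see also \citet[Corollary~2.5]{sturm2003}.

\begin{lemma}\label{lem:covariance}
For all $w,w'\in\bR^n$,
\[
H(w)\approx_{2\|w-w'\|}H(w'),\qquad
\rho(H(w),H(w'))^2\le\frac{16}\tau\KL(\pi_w\|\pi_{w'}),\qquad
\rho(H(w),\tau I)^2\le\frac4\tau .
\]
In particular, $\rho(H(w_t),H(\bar w_t))^2\le16I_t/\tau$.
\end{lemma}
\begin{proof}
We have $|\log(\rd\pi_w/\rd\pi_{w'})|\le2\|w-w'\|$. The first claim follows, because the
variance of $\ip{x}{\phi}$ is $\min_c\bE[(\ip{x}{\phi}-c)^2]$.

Let $\varphi_w=\rd\pi_w/\rd\nu$, and define $Y_w:\bR^n\to L^2(\nu\otimes\nu)$ by
\[
(Y_wx)(\theta,\theta')=\ip{x}{\phi(\theta)-\phi(\theta')}
\sqrt{\varphi_w(\theta)\varphi_w(\theta')/2}.
\]
Then $H(w)=Y_w^*Y_w+\tau I$ and $\|Y_w\|_F^2\le1$. Recall that
$\int(\sqrt{\rd\mu}-\sqrt{\rd\mu'})^2\le\KL(\mu\|\mu')$. Since
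$\|\phi(\theta)-\phi(\theta')\|\le2$, we get
\[
\|Y_w-Y_{w'}\|_F^2\le2\KL(\pi_w\otimes\pi_w\|\pi_{w'}\otimes\pi_{w'})=4\KL(\pi_w\|\pi_{w'}).
\]
Now let $Y$ move along a line segment, and put $S=Y^*Y+\tau I$. The operator norms of $YS^{-1/2}$
and $S^{-1/2}$ are at most $1$ and $\tau^{-1/2}$. So the speed of $S$ is at most
$2\|S^{-1/2}Y^*\dot YS^{-1/2}\|_F\le2\tau^{-1/2}\|\dot Y\|_F$. The segments from $Y_w$ to
$Y_{w'}$ and from $Y_w$ to $0$ give the second and third claims. Finally,
$\KL(\pi_{w_t}\|\pi_{\bar w_t})\le I_t$ by convexity in the second parameter.
\end{proof}

The following discrete Sobolev inequality is the reason for the dyadic lags. With the single
lag $1$, its constant would be $t$.

\begin{lemma}\label{lem:sobolev}
Let $1\le t\le2^{J-1}$, and let $(b_k)_{k\le t}$ be real numbers with $b_k=0$ for $k\le0$. Then
\[
b_t^2\le2J\,\cQ_t(b),\qquad\text{where }\
\cQ_t(b)=\sum_{k=1}^t\sum_{j=0}^{J-1}p_j(b_k-b_{k-2^j})^2 .
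\]
\end{lemma}
\begin{proof}
Let $a_j$ and $c_j$ be the averages of $b_k$ and of $b_k-b_{k-2^j}$ over $t-2^j<k\le t$. Then
$a_0=b_t$ and $a_j-a_{j+1}=c_j/2$. Also $a_{J-1}=c_{J-1}$, because $t\le2^{J-1}$. Hence
$|b_t|\le\sum_{j<J}|c_j|$. By Jensen's inequality,
$c_j^2\le2^{-j}\sum_{k=1}^t(b_k-b_{k-2^j})^2$. The claim follows from the Cauchy--Schwarz
inequality and $2^{-j}\le2p_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corrections}]
\emph{Feasibility.} Along \eqref{eq:geodesic}, both $\ip{x}{\gamma_ax}$ and
$\ip{y}{\gamma_a^{-1}y}$ are nonnegative combinations of exponentials in $a$, and so are convex.
Each $\cC_k$ is defined by upper bounds on such functions, since $S'\succeq\tau I$ means
$S'^{-1}\preceq I/\tau$. Thus $\cC_k$ is geodesically convex. It is also compact.

In a probe at step $t$ we have
\begin{equation}\label{eq:probe}
y=\tilde Hx,\qquad\tilde H=\int_0^1H(\bar w_t+ax)\,\rd a\approx_{2\delta}H(\bar w_t),
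\end{equation}
by Lemma~\ref{lem:covariance}. As $\ip{x}{y}=\ip{x}{\tilde Hx}=\ip{y}{\tilde H^{-1}y}>0$, the
matrix $H(\bar w_t)$ belongs to \eqref{eq:cut}. Hence $H(\bar w_k)\in\cC_k$ at all times, and
the model is well defined.

\emph{Each correction raises the minimum energy.} The minimum of the energy is nonnegative. It
does not decrease when a new step begins, because only nonnegative terms are added. Consider a
correction at step $t$. Let $(S_k)$ and $(S_k')$ be the minimizers before and after it, with
energies $E$ and $E'$, and put $b_k=\rho(S_k,S_k')$. The componentwise geodesic between them is
feasible for the old constraints. Applying \eqref{eq:npc} to each term of $\cE_t$ gives
\[
E\le(1-a)E+aE'-a(1-a)\cQ_t(b),\qquad0<a<1 .
\]
Dividing by $a$ and letting $a\downarrow0$, we find $E'-E\ge\cQ_t(b)\ge b_t^2/(2J)$ by
Lemma~\ref{lem:sobolev}.

Next, $S_t'$ lies in \eqref{eq:cut} and $\ip{x}{y}^2\le\ip{x}{S_t'x}\ip{y}{S_t'^{-1}y}$. So
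$|\log(\ip{x}{S_t'x}/\ip{x}{y})|\le2\delta$. Together with \eqref{eq:mistake}, this shows that
$S_t\approx_\delta S_t'$ fails, and hence $b_t>\delta$. Therefore $E'-E\ge\delta^2/(2J)$.

It follows that, at any moment of step $t$, the total number of corrections is at most
\begin{equation}\label{eq:count}
\frac{2J}{\delta^2}\,\cE_t\big(H(\bar w_1),\dots,H(\bar w_t)\big).
\end{equation}
This number is finite and is fixed when the step begins, so the step terminates.

\emph{Energy of the true covariances.} Put $c_k=\rho(H(\bar w_k),H(w_k))$ for $k\ge1$, and
$c_k=\rho(\tau I,H(w_0))$ for $k\le0$. By Lemma~\ref{lem:covariance}, $c_k^2\le16I_k/\tau$ in
the first case and $c_k^2\le4/\tau$ in the second. By the triangle inequality, the energy in
\eqref{eq:count} is at most
\[
3\sum_{k=1}^t\sum_jp_j\Big(c_k^2+\rho\big(H(w_k),H(w_{k-2^j})\big)^2+c_{k-2^j}^2\Big)
\le\frac3\tau\Big(48\sum_{k=1}^tI_k+4\sum_j2^jp_j\Big)
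\le\frac{12}\tau\Big(12\sum_{k=1}^tX_k+J\Big).
\]
Substituting this in \eqref{eq:count} completes the proof.
\end{proof}

\section{Analysis of the Step-size Search}\label{app:search}

Fix a step $t$. The first lemma uses only the hypotheses stated in it, so it also applies when
$\Delta>\sqrt\kappa$.

\begin{lemma}\label{lem:fixed}
Let $0<\alpha\le1/2$ and $0<\tau\le1$ satisfy $\kappa\alpha^2\le1/\tau$. Then $U_\alpha$ has a
unique fixed point $v_\alpha$, which is the minimizer of $f+\Psi$ in \eqref{eq:split}. Put
$d_\alpha=\|v_\alpha-u_{t-1}\|$. For every $v$:
\begin{enumerate}
\item[(a)] if $\|v-v_\alpha\|\le\tau d_\alpha/(8\sqrt\kappa)$, then $(\alpha,v)$ is admissible;
\item[(b)] $\|v-v_\alpha\|\le2\tau^{-1/2}\|v-U_\alpha(v)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $f+\Psi$ is closed and strongly convex. Its optimality condition is
$(1-\alpha)z_{t-1}+\alpha m(W_\alpha(v))\in\partial\psi^*(-v)$, which is equivalent to
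$v=U_\alpha(v)$. Now let $v$ be arbitrary and write $u=U_\alpha(v)$.

(a) Since $U_\alpha$ is $1/\tau$-Lipschitz, $\|u-v_\alpha\|\le d_\alpha/(8\sqrt\kappa)$. Hence
$\|v-u\|\le d_\alpha/(4\sqrt\kappa)$ and $\|u-u_{t-1}\|\ge7d_\alpha/8$. These imply
\eqref{eq:admissible}.

(b) Let $b=m(W_\alpha(v))-m(W_\alpha(v_\alpha))$. By \eqref{eq:basic},
$\|b\|^2\le\alpha\ip{v-v_\alpha}{b}$. Cocoercivity of $\nabla\psi$ then gives
\[
\|u-v_\alpha\|^2\le\kappa\alpha\ip{v_\alpha-u}{b}
\le\kappa\big(\alpha\|v-u\|\|b\|-\|b\|^2\big)
\le\frac{\kappa\alpha^2}4\|v-u\|^2\le\frac{\|v-u\|^2}{4\tau}.
\]
The claim follows from the triangle inequality.
\end{proof}

From now on, the parameters are those of \eqref{eq:parameters}.

\begin{lemma}\label{lem:accept}
Let $0<\alpha\le\bar\alpha$. If $\alpha d_\alpha\le\delta$ and
$H(W_\alpha(v_\alpha))\approx_\delta H(\bar w_t)$, then Algorithm~\ref{alg:trial} does not
reject $\alpha$, whatever the current model is.
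\end{lemma}
\begin{proof}
We show that every pass ends in acceptance or in a correction. By hypothesis $v_\alpha\in V$, so
$\cT(v_\alpha)=v_\alpha$. Nonexpansiveness of the proximal map in $\|\cdot\|_S$ gives
\begin{equation}\label{eq:nonexpansive}
\|\cT(v)-\cT(v')\|_S\le\|v-v'-S^{-1}(\nabla f(v)-\nabla f(v'))\|_S .
\end{equation}

\emph{Case 1: $\|e^i\|_S\le\frac12\|s^i\|_S$ for all $i<N$.} By \eqref{eq:nonexpansive},
$\|s^{i+1}\|_S\le\|e^i\|_S$, so $\|e^{N-1}\|_S\le2^{-N}\|s^0\|_S$. Recall that
$\tau I\preceq S\preceq2I$ and that $\nabla f$ is $2$-Lipschitz. Applying
\eqref{eq:nonexpansive} to $v^0$ and $v_\alpha$, we get
\[
\|s^0\|_S\le\|v^0-v_\alpha\|_S+\|v^1-v_\alpha\|_S
\le(2\sqrt2+2\tau^{-1/2})d_\alpha\le5\tau^{-1/2}d_\alpha .
\]
By the optimality condition defining $v^N$, the vector $Se^{N-1}$ is a subgradient at $v^N$ of
$f+\Psi$ restricted to $V$. This function is $\tau$-strongly convex and is minimized at
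$v_\alpha$. Therefore
\[
\|v^N-v_\alpha\|\le\frac{\|Se^{N-1}\|}{\tau}\le\frac{\sqrt2}{\tau}\|e^{N-1}\|_S
\le8\tau^{-3/2}2^{-N}d_\alpha\le\frac{\tau d_\alpha}{8\sqrt\kappa},
\]
where the last step uses $2^N\ge64\kappa^3$ and $\tau\ge1/\kappa$. By Lemma~\ref{lem:fixed}(a),
the pass accepts.

\emph{Case 2: some $i<N$ has $\|e^i\|_S>\frac12\|s^i\|_S$.} We may assume that the pass does not
accept. Let $i$ be the index chosen in line 4. Both $s^i$ and $e^i$ are nonzero. Put
$\bar H=\int_0^1\nabla^2f(v^i+as^i)\,\rd a$, so that $Se^i=(\bar H-S)s^i$. By polarization and
the parallelogram law,
\[
\ip{x_+}{(\bar H-S)x_+}-\ip{x_-}{(\bar H-S)x_-}=\frac{4\|e^i\|_S}{\|s^i\|_S}>2
=\tfrac12\big(\|x_+\|_S^2+\|x_-\|_S^2\big).
\]
So some $x\in\{x_+,x_-\}$ satisfies $|\ip{x}{(\bar H-S)x}|>\frac12\|x\|_S^2$. This $x$ is
nonzero, and
\[
\Big|\log\frac{\ip{x}{\bar Hx}}{\ip{x}{Sx}}\Big|>\log\frac32>10\delta .
\]
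Every $v\in V$ satisfies $\|W_\alpha(v)-W_\alpha(v_\alpha)\|\le2\delta$. By
Lemma~\ref{lem:covariance} and the hypothesis, $\bar H\approx_{5\delta}H(\bar w_t)$. Hence
$\bar H\approx_{7\delta}\tilde H$, where $\tilde H$ is the matrix \eqref{eq:probe} for the probe
of $x$. So this probe satisfies \eqref{eq:mistake}. The pass thus ends in a correction, at this
probe or at the preceding one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Suppose step $t$ is short and $X_t\le\sigma^2\tau$. By the definition of $X_t$, admissibility,
and Lemma~\ref{lem:covariance},
\begin{equation}\label{eq:small}
\|u_t-u_{t-1}\|\le2\sigma M,\qquad\|v_t-u_t\|\le\sigma\sqrt\tau,\qquad
H(w_t)\approx_{4\sigma}H(\bar w_t).
\end{equation}
The search rejected some $\alpha\le\bar\alpha$ with $0<\alpha-\alpha_t\le\omega$. We show that
this $\alpha$ satisfies the hypotheses of Lemma~\ref{lem:accept}, which is a contradiction.

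Both $v_t$ and $\bar w_t$ have norm at most $4\kappa$, so
$\|W_\alpha(v_t)-w_t\|\le8\kappa\omega\le\sigma$. The arguments of $\nabla\psi$ in
$U_\alpha(v_t)$ and in $U_{\alpha_t}(v_t)=u_t$ differ by
\[
(\alpha-\alpha_t)(m(w_t)-z_{t-1})+\alpha\big(m(W_\alpha(v_t))-m(w_t)\big),
\]
which has norm at most $2\omega+4\kappa\omega\le6\kappa\omega$. Thus
$\|U_\alpha(v_t)-u_t\|\le6\kappa^2\omega\le\sigma\sqrt\tau/2$. By \eqref{eq:small} and
Lemma~\ref{lem:fixed}(b), $\|v_t-v_\alpha\|\le3\sigma$. Since $\alpha\le1/(2M)\le1/2$, it
follows that
\[
\alpha d_\alpha\le\alpha(3\sigma+\sigma+2\sigma M)\le3\sigma\le\delta,\qquad
\|W_\alpha(v_\alpha)-w_t\|\le\tfrac32\sigma+\sigma=\tfrac52\sigma .
\]
Lemma~\ref{lem:covariance} and \eqref{eq:small} now give
$H(W_\alpha(v_\alpha))\approx_{9\sigma}H(\bar w_t)$. As $9\sigma\le\delta$, both hypotheses of
Lemma~\ref{lem:accept} hold.
\end{proof}

\end{document}
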